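# Mamba Learns Low-Dimensional Targets In-Context at the Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many context examples a pretrained Mamba model needs to learn a single-index target $y\approx g_*(\langle\beta,x\rangle)$. Here $g_*$ is a polynomial with generative exponent $q\in\{1,2\}$, and $\beta$ lies in an unknown $r$-dimensional subspace of $\mathbb R^d$. Oh, Huang and Suzuki proved that $\tilde O(r^{3q})$ examples suffice, and the best guarantee we know for softmax Transformers is $\tilde O(r^{3q/2})$. For the same one-layer Mamba model we obtain $\tilde O(r^q)$, with far less pretraining data. We then reach the information-theoretically optimal order $\Theta(r)$ for every polynomial link and every subspace. One layer is enough for this when the link is not even. For even links, a gradient-pretrained layer that is looped $L$ times succeeds with $O(r^{1+1/L})$ examples, and we prove a matching lower bound for each fixed $L$.

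## 1 Introduction

Mamba (Gu and Dao, 2024) reads a sequence through a gated linear recurrence. To learn in context, it must compress the examples of a prompt into a state from which a new label can be predicted. Single-index targets test this ability well, since the relevant direction changes from one prompt to the next.

Oh, Huang and Suzuki (2025) showed that a pretrained Mamba layer can find this direction at test time, because its gate transforms the labels nonlinearly. Their theorem asks for about $r^3$ examples when the link is not even and $r^6$ when it is even. Nishikawa et al. (2025) obtain $r^{3/2}$ and $r^3$ for softmax attention. Yet the direction has only $r-1$ degrees of freedom. We therefore ask:

> *How many context examples does Mamba really need, and how does the answer depend on its depth?*

### 1.1 Summary of Contributions

- For the model of Oh et al., we reduce the test-time sample complexity from $\tilde O(r^{3q})$ to $\tilde O(r^q)$ by changing only the initialization and the hyperparameters. A proximal step also removes their lower bound on $r$, and cuts the first-stage data from $\tilde O(r^{9q}d^{22})$ examples to $\tilde O((rd)^q)$ (Theorem 3.2).
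- We treat arbitrary subspaces and unexpanded inputs, which Oh et al. left open, and prove that $O(r)$ examples suffice for every polynomial link. Even links use a layer looped $O(\log r)$ times (Theorem 3.3).
- We prove matching lower bounds. Every predictor needs $\Omega(r)$ examples. For even links, $L$ loops need $\Omega(r^{1+1/L})$ examples regardless of training. In particular, the one-layer model has sample complexity $\Theta(r^2)$ on these links (Theorem 3.4).

### 1.2 Related Works

**In-Context Learning of Single-Index Models.** Oko et al. (2024) studied this task family with linear attention and obtained the rate $r^{\Theta(\deg g_*)}$. The closest works are Nishikawa et al. (2025) and Oh et al. (2025). From them we take the framework and the idea that the architecture supplies a label transformation. Kuwataka and Suzuki (2025) allow task-dependent links by training at test time, using $\tilde O(r^{q+2})$ examples. Gu, Xu and Zdeborová (2026) analyze linear attention with a nonlinear readout for $r=d$ and links with a nonzero linear Hermite coefficient. They prove a transition at context length $\Theta(d)$ in the limit of infinite pretraining. Like them, we keep the readout linear during the first stage.

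**Spectral Methods and Polynomial Lower Bounds.** Estimating a direction from a label-weighted covariance matrix is a known technique (Mondelli and Montanari, 2019; Lu and Li, 2020; Chen and Meka, 2020). Looped Transformers can implement power iteration (Giannou et al., 2023), and can learn it on a principal component task (Wu, Zhang and Cao, 2026). Our looped model combines these two ideas. Our lower bound is related to low-degree bounds for estimation (Schramm and Wein, 2022; Sohn and Wein, 2025) and to the geometric growth of overlap under matrix-vector queries (Simchowitz, El Alaoui and Recht, 2018). In our setting the polynomial may depend arbitrarily on the labels and is followed by an arbitrary readout.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Sym}(A)=(A+A^\top)/2$. The normalized Hermite polynomials are $h_k=\mathrm{He}_k/\sqrt{k!}$, and $\sigma$ is the sigmoid.

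### 2.1 Data Distribution for In-Context Learning

**Definition 2.1.** Let $V\subseteq\mathbb R^d$ be an unknown subspace of dimension $r$, with orthogonal projector $P$. A task draws $\beta$ uniformly from the unit sphere of $V$. Given $\beta$, the context examples $(x_j,y_j)_{j\le N}$ and the query pair $(x,y)$ are independent copies of
$$x\sim\mathcal N(0,I_d),\qquad y=g_*(\langle\beta,x\rangle)+\zeta,\qquad\zeta\sim\mathrm{Unif}\{\pm\tau\}.$$
The link $g_*$ is a fixed polynomial with Gaussian mean $0$ and variance $1$.

We put $s=\langle\beta,x\rangle$ and $s_j=\langle\beta,x_j\rangle$. The test error of a predictor $f$ is $\mathcal R_N=\mathbb E|f-y|$, which is at least $\tau$. Oh et al. consider the case where $V$ is spanned by $r$ coordinate vectors.

### 2.2 Prediction Model Architecture

We use the Mamba layer of Oh et al., with state matrix $-I$ and step size $\mathrm{softplus}(y_j/\rho+b)$. On tokens $z_1,\dots,z_{N+1}$, with $y_{N+1}=0$, its last output is
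$$\sum_{j\le N+1}G_j\,z_jz_j^\top W_B^\top W_Cz_{N+1},\qquad G_j=\sigma(y_j/\rho+b)\prod_{k=j+1}^{N+1}\bigl(1-\sigma(y_k/\rho+b)\bigr).$$
Each of our three models computes a scalar $X$ and predicts $f=\sum_{k\le m}u_k\mathrm{ReLU}(v_kX+a_k)$.

**Model I: Quadratic Embedding.** This is the model of Oh et al. The tokens are $(\phi(x_j),y_j)$ and $(\phi(x),0)$. The map $\phi$ lists the orthonormal polynomials $1$, $x[a]$, $(x[a]^2-1)/\sqrt2$ and $x[a]x[a']$ for $a<a'$. With $W_B^\top W_C=\mathrm{diag}(\gamma,0)$, the label channel gives
$$X=\sum_i\gamma_i\hat c_i\phi_i(x),\qquad\hat c=\frac\alpha N\sum_{j\le N}G_jy_j\phi(x_j).$$
The fixed scalar $\alpha$ only rescales $\gamma$.

In the other two models the parameter is a symmetric matrix $\Gamma\in\mathbb R^{d\times d}$. Their tokens and gates use the capped labels $\bar y=\rho\min\{y/\rho,1\}$.

**Model II: Standard Embedding.** The tokens are $(x_j,\bar y_j)$ and $(x,0)$, and
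$$X=\hat c^\top\Gamma x,\qquad\hat c=\frac\alpha N\sum_{j\le N}G_j\bar y_jx_j.$$

**Model III: Looped Layer.** The tokens are $(x_j,\bar y_j,0)$ and $(0,0,w)$, where $w\in\mathbb R^d$ is a register. The map $W_B$ selects the first block, and $W_C$ applies $\Gamma$ to the register. One pass writes the first output block, together with a skip term, into the register:
$$w\leftarrow M\Gamma w,\qquad M=\frac\alpha N\sum_{j\le N}G_jx_jx_j^\top-\alpha'I.$$
The context tokens have zero registers and do not change. The register starts at a fresh seed $\xi\sim\mathcal N(0,I_d)$, which may be the input of one extra example. After $L$ passes we normalize and read out against the query:
$$X=\langle\hat\beta,x\rangle,\qquad\hat\beta=\frac{\Gamma(M\Gamma)^L\xi}{\max\{1,\|\Gamma(M\Gamma)^L\xi\|\}}.$$

### 2.3 Pretraining Algorithm

Let $\mathcal L_1$ and $\mathcal L_2$ be the averages of $(f-y)^2$ over independent sets of $T_1$ and $T_2$ tasks of context length $N_{\rm pt}$. We follow the two-stage scheme used by Ba et al. (2022), Damian, Lee and Soltanolkotabi (2022) and Oh et al. In Model I, read $\Gamma=\mathrm{diag}(\gamma)$.

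Let $\mathrm{prox}_\theta$ apply $t\mapsto\min\{(t-\theta)_+,\theta\}$ to each eigenvalue. This is the proximal map of a trace penalty on $\{0\preceq\Gamma\preceq\theta I\}$.

> **Algorithm 1: Gradient-based pretraining**
>
> **Stage I.** Initialize as follows, using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ to make the MLP linear.
> - Model I: $\gamma_i=-2$ if $\phi_i$ has degree $q$ (Lemma 3.1), and $\gamma_i=0$ otherwise. The MLP is the identity.
> - Model II: $\Gamma=-2I$. The MLP is the identity.
> - Model III: $\Gamma=-d^{-2/(L+1)}I$. The MLP is $z\mapsto d^2z$.
>
> Compute $\Gamma^+=\Gamma-\eta\nabla_\Gamma\bigl(\mathcal L_1+\frac{\lambda_1}2\|\Gamma\|_F^2\bigr)$ with $\lambda_1=1/\eta$. Set $\Gamma^*=\Gamma^+$ (*plain step*) or $\Gamma^*=\mathrm{prox}_\theta(\Gamma^+)$ (*proximal step*).
>
> **Stage II.** Freeze $\Gamma^*$. Draw $v\sim\mathrm{Unif}\{\pm1\}^m$ and $a\sim\mathrm{Unif}[-R,R]^m$. Set $u^*=\arg\min_u\bigl(\mathcal L_2+\frac{\lambda_2}2\|u\|^2\bigr)$.

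In Model I, both $\alpha$ and $R$ can be absorbed into the parameters. The plain version is then the algorithm of Oh et al. started from a different point.

## 3 Mamba Learns Single-Index Models at the Optimal Rate

In the upper bounds, all context lengths and $T_1$ are at most $N^*=d^{C^*}$ for a fixed $C^*\ge5$. We fix an accuracy $\varepsilon>0$ and take $d$ large. The constant $C$ is sufficiently large and depends only on $g_*,\tau,\varepsilon,C^*$. We write $K=(\log d)^c$, where $c$ is sufficiently large and depends only on $g_*$. The hyperparameters may depend on these quantities and on $r,L,m$, but not on $V$ or the data.

### 3.1 Preliminaries

The generative exponent $q$ of $g_*$ is the least $k\ge1$ such that some square-integrable function of $g_*(s)$ correlates with $h_k(s)$ (Damian et al., 2024).

**Lemma 3.1** (Lee et al., 2024, Proposition 6). *We have $q=2$ if $g_*$ is even and $q=1$ otherwise. In both cases, $\mathbb E[g_*(s)^kh_q(s)]\ne0$ for some integer $k\ge1$.*

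### 3.2 Main Results

**Theorem 3.2 (The one-layer model).** *Let $V$ be spanned by coordinate vectors. Pretrain Model I with $m,T_2\ge C$ in one of the following ways.*

- *(a) Take the plain step, with $r\ge K$, $N_{\rm pt}\ge K(d^2+r^{2q})$ and $T_1\ge Kr^{2q}$.*
- *(b) Train only the coordinates of degree $q$ and take the proximal step, with $N_{\rm pt},T_1\ge Kr^q$ and $N_{\rm pt}T_1\ge K(rd)^q$.*
- *(c) Proceed as in (b), but start from $\gamma=0$ and replace the Stage I target $y$ by the bounded transform $\mathcal T(y)$ of Appendix A.2. Assume only $N_{\rm pt},T_1\ge Kr^q$.*

*Then there are hyperparameters such that, with probability at least $0.99$, we have $\mathcal R_{N_{\rm test}}\le\tau+\varepsilon$ for every $N_{\rm test}\ge Kr^q$. If $g_*$ has even degree, $N_{\rm test}\ge Cr^q$ suffices.*

**Theorem 3.3 (Linearly many examples).** *Let $V$ be any subspace of dimension $1\le r\le d$. Take the proximal step, with $m,T_2\ge C$ and $T_1\ge Cdr^2$. There are hyperparameters such that the following holds with probability at least $0.99$.*

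- *(a) If $g_*$ is not even and $N_{\rm pt}\ge Cd$, Model II has $\mathcal R_{N_{\rm test}}\le\tau+\varepsilon$ for every $N_{\rm test}\ge Cr$.*
- *(b) If $g_*$ is even, $L\ge1$ and $N_{\rm pt}\ge C(d^2+L^2r^2d)$, Model III has $\mathcal R_{N_{\rm test}}\le\tau+\varepsilon$ for every $N_{\rm test}\ge Cr^{1+1/L}$.*

*The constant $C$ does not depend on $L$. Hence $O(r)$ examples suffice in (b) once $L\ge\log r$.*

Let $\mathcal R_0=\min_{t\in\mathbb R}\mathbb E|y-t|$ be the error of the best constant predictor. Since $\mathbb E|y-t|=\mathbb E\max\{\tau,|g_*(s)-t|\}$ and $g_*$ is unbounded, $\mathcal R_0>\tau$.

**Theorem 3.4 (Lower bounds).**

- *(a) For $1\le N\le r/2$, every predictor satisfies $\mathcal R_N\ge\mathcal R_0-O(\sqrt{N/r})$, even if it knows $V$ and $g_*$.*
- *(b) Let $g_*$ be even, and fix integers $L,D\ge1$. Let $\Phi(x_1,\dots,x_N,x)$ be a real polynomial of total degree at most $2L$ in the context inputs and at most $D$ in the query. Its coefficients may be any measurable functions of the context labels and an independent seed. Let the predictor be any measurable function of the value of $\Phi$, the whole context and the seed. If $r\to\infty$ and $N=o(r^{1+1/L})$, then $\mathcal R_N\ge\mathcal R_0-o(1)$.*

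**Test-Time Sample Complexity.** Letting $\varepsilon\to0$ slowly gives the error $\tau+o(1)$ used in earlier work, with $C$ replaced by $\log d$. Theorem 3.2(a) thus improves each sample size and the width in the theorem of Oh et al., for the same model and update rules.

**The Role of Depth.** Theorem 3.4(b) with $L=1$ covers Model I for all $W_B,W_C,\rho,b$ and all readouts of the label channel. It covers Model III through $\Phi=x^\top\Gamma(M\Gamma)^L\xi$, because the normalization depends only on the context and the seed. So for $\varepsilon<\mathcal R_0-\tau$, the order $r^{1+1/L}$ is exact at each fixed $L$. More generally, no predictor in this class with bounded degrees learns an even link from $O(r)$ examples.

**Pretraining Sample Complexity.** Table 1 compares the number $N_{\rm pt}T_1$ of examples used in Stage I. In Theorem 3.2(c), every sample size is polylogarithmic in $d$. Our second stage needs constant width and a constant number of tasks, compared with $r^{4q}$ and $r^{3q}$ in Oh et al.

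*Table 1: Sufficient sample sizes, up to logarithms. Here $\mathrm{ie}$ is the information exponent of $g_*$.*

| Result | Pretraining | Test, $q=1$ | Test, $q=2$ |
|---|---|---|---|
| Oko et al. (2024) | $d^{\Theta(\mathrm{ie})}$ | $r^{\Theta(\deg g_*)}$ | $r^{\Theta(\deg g_*)}$ |
| Nishikawa et al. (2025) | $d^{\Theta(\mathrm{ie})}$ | $r^{3/2}$ | $r^3$ |
| Oh et al. (2025) | $r^{9q}d^{22}$ | $r^3$ | $r^6$ |
| Theorem 3.2(a) | $r^{2q}(d^2+r^{2q})$ | $r$ | $r^2$ |
| Theorem 3.2(b) | $(rd)^q$ | $r$ | $r^2$ |
| Theorem 3.2(c) | $r^{2q}$ | $r$ | $r^2$ |
| Theorem 3.3 | $d^2r^2(d+r^2)^{q-1}$ | $r$ | $r$ |

## 4 Proof Overview

### 4.1 One-Step Gradient Descent on the Mamba Layer

The upper bounds rest on the following statement, proved in Appendices B and C.

**Proposition 4.1.** *Fix $\delta_*>0$ and assume the conditions of Theorem 3.2 or 3.3, with $C$ and $d$ large in terms of $\delta_*$. With probability at least $0.995$ over Stage I, a fresh prompt of length $N_{\rm pt}$, or of any permitted length $N_{\rm test}$, satisfies $\mathbb E(X-Z)^2\le\delta_*^2$. Here $Z=h_q(s)$ in Models I and II. In Model III, $Z=\varsigma s$ for a sign $\varsigma$ determined by $\beta$, the context and the seed.*

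**The Source of the Signal.** The gradient of the squared loss has a label term and a term containing the model's own output. Oh et al. make the second term negligible and extract the signal from the ReLU indicator in the first. We use the second term. With a linear MLP, its mean in coordinate $i$ is proportional to $\gamma_i\mathbb E\hat c_i^2$, and this second moment of the state reveals $V$.

The constant coordinate of $\phi$ then has zero mean gradient. This matters because a constant coordinate of order one would add noise $N^{-1/2}$ to a signal of size $r^{-q}$.

**The Effect of Looping.** On $V$, the matrix $M$ equals $\beta\beta^\top$ plus an error of operator norm $O(\sqrt{r/N})$. After $L$ passes, the remaining directions carry total energy $r\cdot O(r/N)^L$. This is small when $N\gg r^{1+1/L}$.

### 4.2 Optimization of the MLP and Test Error Analysis

The law of $Z$ does not depend on the dimensions, and $g_*(s)$ is a fixed polynomial of $Z$. Stage II is therefore a small perturbation of a fixed one-dimensional regression problem (Appendix D).

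### 4.3 Lower Bounds

A prediction based on $\Phi$ is useful only if $\nabla_x\Phi$ aligns with $\beta$. Integration by parts over the sphere bounds the alignment of a polynomial of degree $k$ by that of polynomials of degree $k-2$. Each such step gains at most a factor $O(1+N/r)$, starting from $1/r$. Anti-concentration then shows that $\Phi$ is nearly independent of the query label (Appendix E).

## 5 Conclusion

Gradient-pretrained Mamba learns polynomial single-index targets from $\Theta(r)$ context examples. For even links this takes depth, and the cost of using only $L$ loops is exactly a factor of order $r^{1/L}$.

Like the earlier analyses, ours uses a simplified layer, two-stage training and link-dependent hyperparameters. We have not optimized the dependence on $\varepsilon$, and we do not claim that the pretraining bounds are optimal. The depth lower bound does not cover softmax attention, gates that depend on the inputs, or readouts of several query-dependent scalars.

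## Appendix A. Proof Preliminaries

In Appendices A–C, the constants in $O(\cdot)$ depend only on $g_*,\tau,C^*$. The symbol $\tilde O(\cdot)$ also hides a power of $\log d$ that depends only on $g_*$ and is fixed before $K$.

We fix $\delta\in(0,1/10]$. To prove Proposition 4.1, it is enough to show $\mathbb E(X-Z)^2=O(\delta)$ when $C$ and $d$ are large in terms of $\delta$.

### A.1 Standard Inequalities

Let $Q,Q'$ be polynomials of degree at most $k$ in a standard Gaussian vector of any dimension, and let $p\ge2$.

**(F1)** Hypercontractivity gives $\|Q\|_{L^p}\le p^{k/2}\|Q\|_{L^2}$. The Hermite expansion gives $\mathbb E\|\nabla Q\|^2\le k\operatorname{Var}Q$.

**(F2)** For i.i.d. real variables $Y_i$, symmetrization and Khintchine's inequality give
$$\Bigl\|\frac1n\sum_{i\le n}(Y_i-\mathbb EY_i)\Bigr\|_{L^p}\le2\sqrt{p/n}\,\|Y_1\|_{L^p}.$$

**(F3)** If $Q\ne0$, then $\mathbb P(|Q|\le t\,\mathbb E|Q|)\le C_kt^{1/k}$ for all $t>0$ (Carbery and Wright, 2001).

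**(F4)** If $Q$ and $Q'$ have standard deviations at least $1/2$, their laws satisfy $d_{\rm TV}\le C_kd_{\rm FM}^{1/(k+1)}$, where $d_{\rm FM}$ is the bounded Lipschitz distance (Kosov, 2018, Corollary 5.4). Since $d_{\rm FM}\le\|Q-Q'\|_{L^2}$, rescaling shows that whenever $\operatorname{Var}Q'>0$,
$$d_{\rm TV}(Q,Q')\le C_k'\left(\frac{\mathbb E(Q-Q')^2}{\operatorname{Var}Q'}\right)^{1/(2k+2)}.$$
Indeed, this is trivial if the ratio exceeds $1/4$, and otherwise $\operatorname{Var}Q\ge\operatorname{Var}Q'/4$.

### A.2 The Gate as a Label Transformation

The next lemma adapts the Taylor expansion argument of Oh et al. Define
$$\nu=\mathbb E[\bar ye^{\bar y/\rho}h_q(s)],\qquad\nu'=\mathbb E[e^{\bar y/\rho}(s^2-1)].$$

**Lemma A.1.** *There are constants $k_0\ge1$ and $\rho_0>0$ such that, for $|\rho|\ge\rho_0$, we have $1/|\nu|=O(|\rho|^{k_0-1})$. If $q=2$, we also have $\nu'\ne0$.*

*Proof.* Let $k_0$ be the least exponent in Lemma 3.1. The noise is independent of $s$, so $\mathbb E[y^kh_q(s)]$ vanishes for $0\le k<k_0$ and equals some $\mu\ne0$ for $k=k_0$.

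The functions $e^{\min(t,1)}$ and $\min(t,1)e^{\min(t,1)}$ are bounded and are smooth near $0$. Each therefore differs from its Taylor polynomial of degree $k_0$ by $O(|t|^{k_0+1})$ on all of $\mathbb R$. Substituting $t=y/\rho$ gives
$$\frac\nu\rho=\frac{\mu}{(k_0-1)!\,\rho^{k_0}}+O(|\rho|^{-k_0-1}),\qquad\mathbb E[e^{\bar y/\rho}h_q(s)]=\frac\mu{k_0!\,\rho^{k_0}}+O(|\rho|^{-k_0-1}).$$
Both claims follow for large $|\rho|$. ∎

We set $b=-2\log N^*$ and choose $\rho$ as follows.

- In Models II and III, $\rho=\rho_0$.
- In Model I with $\deg g_*$ even, $y$ is bounded on one side. We take a constant $\rho$, with $|\rho|\ge\rho_0$ and the appropriate sign, such that $y/\rho\le1$ always. Then $\bar y=y$.
- In Model I with $\deg g_*$ odd, $\rho=(\log d)^{2\deg g_*}$. Then $\mathbb P(\bar y\ne y)\le e^{-\Omega(\log^4d)}$.

Define $\mathcal T(y)=\bar ye^{\bar y/\rho}/\nu$ and $B=\sup|\mathcal T|$. Then $\mathbb E[\mathcal T(y)h_q(s)]=1$ and $1\le B=O(|\rho|^{k_0})$. So $B=O(1)$ in the first two cases and $B=\tilde O(1)$ in the third.

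In Models I and II we take $\alpha=e^{-b}/\nu$. In Model III we take $\alpha=e^{-b}/\nu'$ and $\alpha'=\mathbb E[e^{\bar y/\rho}]/\nu'$.

### A.3 Concentration of the State

We have $\sigma(t)=e^t(1-\sigma(t))\le e^t$ and $\bar y_j/\rho\le1$. Hence gates computed from the capped labels satisfy
$$\bigl|e^{-b-\bar y_j/\rho}G_j-1\bigr|\le(N+1)e^{b+1}\le6/N\qquad(N\le N^*).\tag{1}$$

**Lemma A.2.** *Let $Q$ have degree at most $2$ and Gaussian $L^2$ norm $1$, and let $2\le p\le\log^2d$. In Model I, conditionally on $\beta$,*
$$\Bigl\|\frac\alpha N\sum_{j\le N}G_jy_jQ(x_j)-\mathbb E[\mathcal T(y)Q(x)]\Bigr\|_{L^p}=O(Bp^2/\sqrt N).$$
*The same holds in Model II with $\bar y_j$ in place of $y_j$.*

*Proof.* For the average of $\mathcal T(y_j)Q(x_j)$, the bound follows from (F1) and (F2). When the tokens carry the capped labels, (1) shows that the actual average differs from this one by at most $6BN^{-2}\sum_j|Q(x_j)|$. This has $L^p$ norm at most $6Bp/N$.

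It remains to treat the event that some $y_j\ne\bar y_j$ in Model I, which has probability at most $e^{-\Omega(\log^4d)}$. There the difference is at most $N^{-1}\sum_j(|\alpha y_j|+B)|Q(x_j)|$, whose $L^{2p}$ norm is polynomial in $d$. By Hölder's inequality, this event contributes $e^{-\Omega(\log^2d)}\le N^{-1/2}$. ∎

**Lemma A.3.** *In Model III, fix $\beta$ and an orthogonal projector $\Pi$ of rank $n$. If $t\ge1$ and $N\ge n+t$, then with probability at least $1-4e^{-t}$,*
$$\|\Pi(M-\beta\beta^\top)\Pi\|=O\bigl(\sqrt{(n+t)/N}\bigr).$$

*Proof.* The weights $\omega_j=e^{\bar y_j/\rho}/\nu'$ are bounded, and $\mathbb E[\omega_jx_jx_j^\top]=\alpha'I+\beta\beta^\top$. For a unit vector $w$, the variables $\omega_j\langle w,x_j\rangle^2$ are independent and have subexponential norm $O(1)$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of the range of $\Pi$, of size at most $9^n$. With probability at least $1-2e^{-t}$, this gives the claim with $\omega_j$ in place of $\alpha G_j$.

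The same argument with unit weights gives $\|N^{-1}\sum_j\Pi x_jx_j^\top\Pi\|=O(1)$ with probability at least $1-2e^{-t}$. By (1), restoring the weights $\alpha G_j$ then costs $O(1/N)$. ∎

## Appendix B. One-Step Gradient Descent in Model I

Let $|i|$ be the degree of $\phi_i$. For the four types of coordinates of $\phi$, let $\psi_i$ be $1$, $\beta[a]$, $\beta[a]^2$ and $\sqrt2\beta[a]\beta[a']$, respectively. Then
$$\mathbb E[\phi_i(x)\mid\beta,s]=\psi_ih_{|i|}(s),\qquad h_k(s)=\sum_{|i|=k}\psi_i\phi_i(x).$$
Put $\mu_k=\mathbb E[\mathcal T(y)h_k(s)]$ and $g_k=\mathbb E[g_*(s)h_k(s)]$. We have $\mu_q=1$, $|\mu_k|\le B$, $g_0=0$ and $|g_k|\le1$. By Lemma A.2,
$$\hat c_i=\mu_{|i|}\psi_i+\epsilon_i,\qquad\|\epsilon_i\|_{L^p}=O(Bp^2/\sqrt N).\tag{2}$$

Let $\pi_i=\mathbb E\psi_i^2$, so that $\sum_{|i|=k}\pi_i=1$. Let $\mathcal J$ be the set of degree-$q$ coordinates that involve only the coordinates spanning $V$. Then $|\mathcal J|\le r^q$, and $\psi_i=0$ for the other degree-$q$ coordinates.

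Set $n_1=r$ and $n_2=r(r+2)/2$. The moments of the uniform distribution on the sphere give $n_q\pi_i=1$ on $\mathcal J$, except that $n_2\pi_i=3/2$ for the $r$ squared coordinates. They also give $\|\psi_i\|_{L^p}=O(p\sqrt{\pi_i})$ for every $i$.

### B.1 Characterization of the Updated Parameter

Weight decay cancels the initial point. In cases (a) and (b) we therefore have $\gamma_i^+=2\eta H_i$, where $H_i$ is the average over the Stage I tasks of
$$Y_i=\Delta\,\hat c_i\phi_i(x),\qquad\Delta=y+2\sum_{|l|=q}\hat c_l\phi_l(x).$$
Let $\kappa_k=g_k\mu_k+2\cdot\mathbf 1\{k=q\}$. Note that $\kappa_q\in[1,3]$ and $\kappa_0=0$.

**Lemma B.1.** *Let $N=N_{\rm pt}$ and $\omega=N^{-1/2}+\sqrt{(1+d^q/N)/T_1}$. With probability at least $1-3d^{-2}$, every $i$ satisfies*
$$|H_i-\kappa_{|i|}\pi_i|=\tilde O\bigl((\sqrt{\pi_i}+N^{-1/2})\,\omega\bigr).$$

*Proof.* Average over the query pair first, and then use (2):
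$$\mathbb EY_i=\mathbb E\bigl[\hat c_i\bigl(g_{|i|}\psi_i+2\cdot\mathbf 1\{|i|=q\}\hat c_i\bigr)\bigr]=\kappa_{|i|}\pi_i+\tilde O\bigl(\sqrt{\pi_i/N}+1/N\bigr).$$

For the fluctuation, take $p=\lceil4\log d\rceil$ and put $\Xi^2=\sum_{|l|=q}\hat c_l^2$. Given $\beta$ and the context, (F1) bounds the $L^p$ norm of $\Delta\phi_i(x)$ by $\tilde O(1+\Xi)$. From (2) and Minkowski's inequality,
$$\|\Xi\|_{L^{2p}}\le1+\tilde O(\sqrt{d^q/N}),\qquad\|\hat c_i\|_{L^{2p}}=\tilde O(\sqrt{\pi_i}+N^{-1/2}).$$
Hölder's inequality and (F2) now bound $\|H_i-\mathbb EY_i\|_{L^p}$ by the claimed quantity. A variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le d^{-4}$. A union bound over the at most $3d^2$ coordinates finishes the proof. ∎

### B.2 Output of the Updated Layer

*Proof of Proposition 4.1 for Model I.* By orthonormality of $\phi$, a fresh prompt of length $N$ satisfies
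$$\mathbb E(X-h_q(s))^2=\sum_i\mathbb E\bigl(\gamma_i^*\hat c_i-\mathbf 1\{|i|=q\}\psi_i\bigr)^2.\tag{3}$$

**Case (a).** Take $2\eta=n_q/\kappa_q$, and let $\gamma_i^\circ=n_q\kappa_{|i|}\pi_i/\kappa_q$. The hypotheses give $\omega^2\le6/(Kr^{2q})$ and $\sum_i(\pi_i+1/N_{\rm pt})=O(1)$. By Lemma B.1,
$$\|\gamma^*-\gamma^\circ\|^2=\tilde O(1)/K\le\delta/B^2.$$
By (2), the right side of (3) is at most
$$3\sum_i\bigl(\gamma_i^\circ\mu_{|i|}-\mathbf 1\{|i|=q\}\bigr)^2\pi_i+3\delta+O(B^2\|\gamma^*\|^2/N).$$

If $q=2$, then $\kappa_0=\kappa_1=0$. Only the $r$ squared coordinates contribute to the sum, which is at most $1/r$. If $q=1$, only quadratic coordinates contribute. At most $r^2$ of them have $\gamma_i^\circ\ne0$, and each has $|\gamma_i^\circ|\le3B/r$, so the sum is at most $9B^4/r^2$.

Since $r\ge K$, in both cases the sum is at most $\delta$ and $\|\gamma^*\|^2=O(r^q)$. Hence (3) is $O(\delta+B^2r^q/N)$.

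**Case (b).** Take $2\eta=3n_q/\kappa_q$ and $\theta=1$. Now $\omega^2\le6/(Kr^q)$, so Lemma B.1 gives $|\gamma_i^+-3n_q\pi_i|\le1$ for all $|i|=q$. Thus $\gamma_i^+\ge2$ on $\mathcal J$ and $\gamma_i^+\le1$ elsewhere. The proximal map returns exactly the indicator of $\mathcal J$. So (3) equals $\sum_{i\in\mathcal J}\mathbb E\epsilon_i^2=O(B^2r^q/N)$.

**Case (c).** Here $\Delta=\mathcal T(y)$ is bounded by $B$, and $\mathbb EY_i=\mathbb E[\hat c_i\psi_i]$ for $|i|=q$. The proof of Lemma B.1 gives its conclusion for these coordinates with $\kappa_q=1$ and $\omega=N_{\rm pt}^{-1/2}+T_1^{-1/2}$. The argument of case (b) then applies.

In each case, (3) is $O(\delta)$ whenever $N\ge B^2r^q/\delta$. This includes $N_{\rm pt}$ and all permitted test lengths. ∎

## Appendix C. One-Step Gradient Descent in Models II and III

**Lemma C.1.** *Let $S$ be symmetric with $\|S-P\|\le\delta$. Then $\mathrm{prox}_\theta(3\theta S)=\theta\hat P$ for an orthogonal projector $\hat P$ of rank $r$. Moreover, $\|\beta-\hat P\beta\|\le2\delta$ for every unit $\beta\in V$.*

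*Proof.* By Weyl's inequality, $r$ eigenvalues of $S$ are at least $1-\delta\ge2/3$, and the others have modulus at most $\delta\le1/3$. This proves the first claim. For the second, write
$$(I-\hat P)\beta=(I-\hat P)(P-S)\beta+(I-\hat P)S\beta.$$
Each term has norm at most $\delta$. ∎

### C.1 Links That Are Not Even

*Proof of Proposition 4.1 for Model II.* We have $\mathbb E[\mathcal T(y)x\mid\beta]=\beta$. By Lemma A.2, $\langle w,\hat c-\beta\rangle$ has $L^4$ norm $O(N^{-1/2})$ for each fixed unit vector $w$.

The update is $\Gamma^+=2\eta H$, where $H$ is the task average of $(y+2\hat c^\top x)\,\mathrm{Sym}(\hat cx^\top)$. With $g_1=\mathbb E[g_*(s)s]$ and $\kappa=g_1+2\in[1,3]$,
$$w^\top(\mathbb EH)w=\mathbb E\bigl[\langle w,\hat c\rangle\langle w,g_1\beta+2\hat c\rangle\bigr]=\frac\kappa r\,w^\top Pw+O\bigl((rN_{\rm pt})^{-1/2}\bigr).$$
Since $N_{\rm pt}\ge d$, we have $\mathbb E\|\hat c\|^4=O(1)$. Hence $\mathbb E\|H-\mathbb EH\|_F^2=O(d/T_1)$. With probability at least $0.999$,
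$$\|rH/\kappa-P\|=O\bigl(\sqrt{r/N_{\rm pt}}+r\sqrt{d/T_1}\bigr)\le\delta.$$

Take $2\eta=3r/\kappa$ and $\theta=1$. Lemma C.1 gives $\Gamma^*=\hat P$. On a fresh prompt of length $N$,
$$\mathbb E(X-s)^2=\mathbb E\|\hat P(\hat c-\beta)\|^2+\mathbb E\|\beta-\hat P\beta\|^2\le O(r/N)+4\delta^2.$$
This is $O(\delta)$ for $N\ge Cr$. ∎

### C.2 Even Links

*Proof of Proposition 4.1 for Model III.*

**Step 1: the gradient through all loops.** Apply Lemma A.3 with $\Pi=I$ and $t=d$. With probability $1-o(1)$, all Stage I contexts satisfy
$$\|M-\beta\beta^\top\|\le\delta_0:=\min\{d^{-1/2},\ \delta/(8Lr)\}.$$
In that case $\|M\|^{2L}\le2$ and $\|M\|_F\le2$, so $\|M^k\|_F\le4$ for $1\le k\le L$. Expanding the power also gives
$$\|M^{2L}-\beta\beta^\top\|\le(1+\delta_0)^{2L}-1\le\delta/(2r).\tag{4}$$

With probability $1-o(1)$, all seeds have norm at most $d$. At initialization we then have $\|\Gamma(M\Gamma)^L\xi\|\le2/d<1$, so the normalization is inactive nearby. Write $\gamma_0=d^{-2/(L+1)}$. Differentiating $f=d^2x^\top\Gamma(M\Gamma)^L\xi$ at $\Gamma=-\gamma_0I$ gives $\Gamma^+=2\eta(L+1)\gamma_0^{-1}H$, where $H$ is the task average of
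$$Y=\bigl(x^\top M^L\xi+(-1)^Ly\bigr)\cdot\frac1{L+1}\sum_{k=0}^L\mathrm{Sym}\bigl(M^kx\xi^\top M^{L-k}\bigr).$$

Condition on the features and contexts only. The term containing $y$ has mean zero, because it is odd in $\xi$. Also $\mathbb E[(x^\top M^L\xi)\,x\xi^\top]=M^L$. Therefore $\mathbb EY=M^{2L}$.

At most one of $k$ and $L-k$ is zero, so $\|M^k\|_F\|M^{L-k}\|_F=O(\sqrt d)$. Gaussian fourth moments then give $\mathbb E\|Y\|_F^2=O(d)$, uniformly in $L$.

Finally, the task average of $\beta\beta^\top$ has mean $P/r$ and mean squared Frobenius deviation at most $1/T_1$. Combining these facts with (4) and Markov's inequality, with probability at least $0.995$,
$$\|rH-P\|\le\delta/2+O(r\sqrt{d/T_1})\le\delta.$$
Take $\theta=1/\delta$ and $2\eta(L+1)=3\theta r\gamma_0$. By Lemma C.1, $\Gamma^*=\theta\hat P$.

**Step 2: power iteration at test time.** On a fresh prompt, put $S=\hat PM\hat P$. Then $\Gamma^*(M\Gamma^*)^L\xi=\theta^{L+1}S^L\xi$. Let $N\ge Cr^{1+1/L}$, which includes $N=N_{\rm pt}$. Lemma A.3 with $t=\log(1/\delta)$ shows that, with probability at least $1-4\delta$,
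$$\kappa:=\|S-\hat P\beta\beta^\top\hat P\|\le\tfrac12\delta^3r^{-1/(2L)}.$$
On this event, $\|S-\beta\beta^\top\|\le5\delta$. The top eigenpair $(\lambda,\hat e)$ of $S$ thus has $\lambda\ge1/2$. Projecting $\lambda\hat e=S\hat e$ onto $\beta^\perp$ gives $\|(I-\beta\beta^\top)\hat e\|\le10\delta$. So $\hat e$ is within $15\delta$ of $\beta$ or $-\beta$.

By Weyl's inequality, the other eigenvalues have modulus at most $\kappa$. At most $r-1$ of them are nonzero. Hence
$$S^L\xi=\lambda^L(z\hat e+w_\perp),\qquad z\sim\mathcal N(0,1),\quad w_\perp\perp\hat e,\quad\mathbb E_\xi\|w_\perp\|^2\le r(2\kappa)^{2L}\le\delta^6.$$

With probability at least $1-2\delta$ over $\xi$, we have $|z|\ge\delta$ and $\|w_\perp\|\le\delta^2$. Then $\theta^{L+1}\|S^L\xi\|\ge\theta\delta(\theta/2)^L\ge1$, so the normalization is active. It follows that $\hat\beta$ is within $2\delta$ of $\mathrm{sign}(z)\hat e$.

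Let $\varsigma\in\{\pm1\}$ minimize $\|\hat\beta-\varsigma\beta\|$. This distance is always at most $2$, and it is at most $17\delta$ with probability at least $1-6\delta$. The query is independent of $(\hat\beta,\beta)$, so
$$\mathbb E(X-\varsigma s)^2=\mathbb E\|\hat\beta-\varsigma\beta\|^2=O(\delta).\qquad∎$$

## Appendix D. Optimizing the MLP and Test Error Analysis

*Proof of Theorems 3.2 and 3.3.* Condition on the event of Proposition 4.1. We choose $\delta_*$ below, in terms of $g_*,\tau,\varepsilon$ only.

The variable $Z$ is independent of the query noise and has the law of $s$ or of $h_2(s)$. There is a fixed polynomial $\tilde g$ with $g_*(s)=\tilde g(Z)$; for $q=2$ this uses that $g_*$ is even. Put $\varepsilon_1=\varepsilon/4$ and
$$\chi(z)=m^{-1/2}\bigl(\mathrm{ReLU}(v_kz+a_k)\bigr)_{k\le m}.$$
The map $\chi$ is $1$-Lipschitz, and $\|\chi(z)\|\le|z|+R$. With $w=\sqrt m\,u$, the prediction is $\langle w,\chi(X)\rangle$. Define
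$$\mathcal L(w)=\mathbb E(\langle w,\chi(Z)\rangle-y)^2=\tau^2+\mathbb E(\langle w,\chi(Z)\rangle-\tilde g(Z))^2.$$

**Approximation.** Choose $R$ and a smooth function $\varphi$ supported in $(-R,R)$ such that $\|\varphi(Z)-\tilde g(Z)\|_{L^2}\le\varepsilon_1/2$. Integration by parts gives
$$\varphi(z)=\int\varphi''(t)(z-t)_+\,dt=\int\varphi''(t)(t-z)_+\,dt.$$
Hence $\varphi(z)=\mathbb E_{v_1,a_1}[2R\varphi''(-v_1a_1)\mathrm{ReLU}(v_1z+a_1)]$ for all $z$.

Set $w_k^\circ=2R\varphi''(-v_ka_k)/\sqrt m$. Then $\|w^\circ\|\le U_0:=1+2R\|\varphi''\|_\infty$. Averaged over the random features, the mean squared difference between $\langle w^\circ,\chi(Z)\rangle$ and $\varphi(Z)$ is at most $U_0^2\,\mathbb E(|Z|+R)^2/m$. For $m\ge C$, we get $\mathcal L(w^\circ)\le\tau^2+\varepsilon_1^2$ with probability at least $0.999$.

**Estimation.** Take $\lambda_2=2m\varepsilon_1^2/U_0^2$, so that the penalty is $\varepsilon_1^2\|w\|^2/U_0^2$. Compare the minimizer $w^*$ with $0$, and apply Markov's inequality to the average of $y^2$. With probability at least $0.999$, this gives $\|w^*\|\le U$ for a constant $U\ge U_0$.

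Let $\hat{\mathcal L}$ be the empirical loss with each $X$ replaced by its $Z$. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moment matrices of $(\chi(Z),y)$. Then
$$\sup_{\|w\|\le U}|\hat{\mathcal L}(w)-\mathcal L(w)|\le(1+U^2)\|\hat\Sigma-\Sigma\|_F,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\frac{\mathbb E\bigl((|Z|+R)^2+y^2\bigr)^2}{T_2}.$$
With probability at least $0.999$, the empirical mean of $(X-Z)^2$ is at most $1000\delta_*^2$. In that case $|\mathcal L_2^{1/2}-\hat{\mathcal L}^{1/2}|\le32U\delta_*$ on the same ball.

Since $\mathcal L$ is bounded on the ball by a constant, large $C$ and small $\delta_*$ give $\sup_{\|w\|\le U}|\mathcal L_2-\mathcal L|\le\varepsilon_1^2$ with probability at least $0.998$. Optimality of $w^*$ now yields
$$\mathcal L(w^*)\le\mathcal L(w^\circ)+3\varepsilon_1^2\le\tau^2+4\varepsilon_1^2.$$

**Test error.** The law of $Z$ does not depend on the context length. For every permitted $N_{\rm test}$,
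$$\mathcal R_{N_{\rm test}}\le\tau+\|\langle w^*,\chi(Z)\rangle-\tilde g(Z)\|_{L^2}+U\|X-Z\|_{L^2}\le\tau+\varepsilon/2+U\delta_*.$$
This is at most $\tau+\varepsilon$ once $\delta_*\le\varepsilon/(2U)$. The failure probabilities of both stages sum to less than $0.01$. ∎

## Appendix E. Lower Bounds

### E.1 Arbitrary Predictors

*Proof of Theorem 3.4(a).* Let $\mathcal F$ be generated by the query, the seed and all $(x_j,s_j,\zeta_j)$. The predictor $f$ is $\mathcal F$-measurable. Split $V$ orthogonally into $V_1=\mathrm{span}(Px_1,\dots,Px_N)$ and $V_2$. Almost surely, $V_2$ has dimension $n=r-N\ge r/2$. Write $\beta=\beta_1+\beta_2$ accordingly, and let $x_\perp$ be the projection of $x$ onto $V_2$.

The vector $\beta_1$ is $\mathcal F$-measurable, and $\mathbb E\|\beta_1\|^2=N/r$. Given $\mathcal F$, the direction of $\beta_2$ is uniform in $V_2$. Thus
$$s=\langle\beta_1,x\rangle+\|\beta_2\|\,\|x_\perp\|\,\omega,$$
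where $\omega$ is independent of $\mathcal F$ and is distributed as one coordinate of a uniform unit vector in $\mathbb R^n$.

Let $\chi_n$ be an independent chi variable with $n$ degrees of freedom. Then $s'=\omega\chi_n$ is standard Gaussian and independent of $\mathcal F$. We have $\mathbb E\omega^2=1/n$, $(1-\|\beta_2\|)^2\le\|\beta_1\|^2$ and $\operatorname{Var}\chi_n\le1$. These give
$$\|s-s'\|_{L^2}\le2\sqrt{N/r}+\sqrt{2/n}\le4\sqrt{N/r}.$$
Since $g_*$ is a polynomial, Cauchy–Schwarz gives $\mathbb E|g_*(s)-g_*(s')|=O(\sqrt{N/r})$. By independence, $\mathbb E|f-g_*(s')-\zeta|\ge\mathcal R_0$. The triangle inequality completes the proof. ∎

### E.2 Alignment of Polynomial Statistics

From now on $g_*$ is even, and constants depend only on $L$ and $D$. Represent the context inputs as
$$x_j=x_j'+(s_j-\langle\beta,x_j'\rangle)\beta,$$
where $\beta$, the vectors $x_j'\sim\mathcal N(0,I_d)$ and the scalars $s_j\sim\mathcal N(0,1)$ are independent. Write $\mathbf x=(x_j)_{j\le N}$ and $\mathbf x'=(x_j')_{j\le N}$.

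In this subsection we condition on $\mathcal G$, which is generated by the values $t_j=|s_j|$, the context noises and the seed. This fixes the labels, and hence the coefficients of $\Phi$. It leaves $\beta$, $\mathbf x'$ and the signs of the $s_j$ independent, with their original laws. Put
$$\Lambda=\sum_j(1+t_j^2)^{2L},\qquad\ell=\max_j(1+t_j^2)^{2L},\qquad\varrho_k=\frac{(1+\Lambda/r)^{\lfloor k/2\rfloor}}r.$$

Fix an orthonormal basis of $V$. Let $\partial_{j,i}$ be the derivative in the $j$-th input along the $i$-th basis vector. Let $\nabla_j$ and $\mathrm{div}_j$ be the corresponding gradient and divergence in $V$, and put $\partial_j^\beta=\langle\beta,\nabla_j\rangle$. For $\beta\in V$, define
$$U_\beta=\prod_{j\le N}\Theta_j(\partial_j^\beta),\qquad\Theta_j(z)=\cosh(t_jz)\,e^{-z^2/2}.$$
On polynomials this power series terminates. The operator is invertible and commutes with derivatives. Moreover, $(U_\beta f)(\mathbf x')$ is a polynomial in $(\beta,\mathbf x')$ that is even in $\beta$ and has total degree at most $\deg f$.

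We first bound the alignment of this surrogate with $\beta$, and then show that it approximates $f(\mathbf x)$.

**Lemma E.1.** *Let $\mathbf f$ be a $V$-valued polynomial map of degree at most $k\le2L$, with coefficients that do not depend on $\beta$. Let $W=(U_\beta\mathbf f)(\mathbf x')$. Then*
$$\mathbb E\langle\beta,W\rangle^2=O(\varrho_k)\,\mathbb E\|W\|^2.$$

*Proof.* We use induction on $k$. If $k\le1$, then $U_\beta\mathbf f=\mathbf f$. So $W$ is independent of $\beta$, and the claim holds with the factor $1/r$.

Let $k\ge2$. Normalize $\mathbb E\|W\|^2=1$, and put $a^2=\mathbb E\langle\beta,W\rangle^2$. Let $J_{li}=\partial W_l/\partial\beta_i$. For a vector field $A$ on $V$ with Jacobian $\nabla A$, the divergence theorem on the sphere reads
$$(r-1)\,\mathbb E\langle\beta,A\rangle=\mathbb E[\operatorname{tr}\nabla A-\beta^\top(\nabla A)\beta].$$
Taking $A=\langle\beta,W\rangle W$ gives
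$$ra^2=\mathbb E\Bigl[\|W\|^2+\bigl\langle(I-2\beta\beta^\top)W,J^\top\beta\bigr\rangle+\langle\beta,W\rangle\operatorname{tr}J\Bigr].$$
The matrix $I-2\beta\beta^\top$ is orthogonal, so
$$ra^2\le1+(\mathbb E\|J^\top\beta\|^2)^{1/2}+a\,\|\operatorname{tr}J\|_{L^2}.\tag{5}$$

To compute $J$, expand $\Theta_j'(z)/\Theta_j(z)=t_j\tanh(t_jz)-z=\sum_{n\text{ odd}}c_{j,n}z^n$. Then
$$\frac{\partial W}{\partial\beta_i}=\sum_{n\text{ odd},\,n<k}\ \sum_jc_{j,n}(\partial_j^\beta)^n\partial_{j,i}W.$$
Here $|c_{j,n}|=O((1+t_j^2)^{(n+1)/2})$, so $\sum_jc_{j,n}^2=O(\Lambda)$ for each such $n$.

For the second term of (5), use Cauchy–Schwarz in $j$, and then apply (F1) repeatedly with $\beta$ fixed:
$$\mathbb E\|J^\top\beta\|^2\le O(\Lambda)\sum_{j,i}\mathbb E\bigl(\partial_{j,i}\langle\beta,W\rangle\bigr)^2=O(\Lambda a^2).$$

For the third term, write
$$\operatorname{tr}J=\sum_{n\text{ odd},\,n<k}\bigl\langle\beta^{\otimes n},(U_\beta A_n)(\mathbf x')\bigr\rangle,\qquad A_n=\sum_jc_{j,n}\nabla_j^n\,\mathrm{div}_j\mathbf f.$$
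Each $A_n$ is a tensor-valued polynomial of degree at most $k-2$ that does not depend on $\beta$. By Cauchy–Schwarz and (F1),
$$\mathbb E\|U_\beta A_n\|_F^2\le O(\Lambda)\sum_j\mathbb E(\mathrm{div}_jW)^2\le O(\Lambda r)\sum_{i,j}\mathbb E(\partial_{j,i}W_i)^2=O(\Lambda r).$$
Since $\|\beta\|=1$,
$$\langle\beta^{\otimes n},U_\beta A_n\rangle^2\le\sum_{i_2,\dots,i_n}\bigl\langle\beta,U_\beta A_n[\,\cdot\,,i_2,\dots,i_n]\bigr\rangle^2.$$
Applying the induction hypothesis to each term gives $\mathbb E(\operatorname{tr}J)^2=O(\varrho_{k-2}\Lambda r)$.

Now (5) becomes $ra^2\le1+a\cdot O(\sqrt\Lambda+\sqrt{\varrho_{k-2}\Lambda r})$. Therefore
$$a^2=O\bigl(1/r+\Lambda/r^2+\varrho_{k-2}\Lambda/r\bigr)=O(\varrho_k).\qquad∎$$

**Lemma E.2.** *Let $f$ be a real polynomial of degree at most $2L$, with coefficients that do not depend on $\beta$. Let $\bar f=U_\beta f$. Then*
$$\mathbb E\bigl(f(\mathbf x)-\bar f(\mathbf x')\bigr)^2=O(\ell\varrho_{2L-1})\,\mathbb E\bar f(\mathbf x')^2.$$

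*Proof.* Fix $\beta$, and expand in Hermite polynomials along $\beta$:
$$\bar f(\mathbf x')=\sum_{|\mathbf k|\le2L}f_{\mathbf k}\prod_jh_{k_j}(\langle\beta,x_j'\rangle).$$
The coefficients $f_{\mathbf k}$ depend only on the components orthogonal to $\beta$, which $\mathbf x$ and $\mathbf x'$ share. We have $\mathrm{He}_k=e^{-\partial^2/2}z^k$, so inverting $U_\beta$ gives
$$f(\mathbf x)=\sum_{|\mathbf k|\le2L}f_{\mathbf k}\prod_j\tilde h_{j,k_j}(s_j),\qquad\tilde h_{j,k}(z)=\frac{\operatorname{sech}(t_j\partial)\,z^k}{\sqrt{k!}}.$$

The average of a polynomial $Q$ over $\pm t_j$ equals $(\cosh(t_j\partial)Q)(0)$. Hence $\tilde h_{j,k}(s_j)$ has mean zero for $k\ge1$. Also $\tilde h_{j,0}=1$, and $|\tilde h_{j,k}(s_j)|=O(t_j^k)$ by homogeneity in $(z,t_j)$.

The signs of the $s_j$ are independent, so terms with different supports $\{j:k_j\ge1\}$ are orthogonal. Each support carries $O(1)$ multi-indices. It follows that
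$$\mathbb E(f(\mathbf x)-f_{\mathbf 0})^2=O(\ell)\sum_{\mathbf k\ne\mathbf 0}\mathbb Ef_{\mathbf k}^2,\qquad\mathbb E(\bar f(\mathbf x')-f_{\mathbf 0})^2=\sum_{\mathbf k\ne\mathbf 0}\mathbb Ef_{\mathbf k}^2.$$

The last sum is at most $\sum_j\mathbb E(\partial_j^\beta\bar f(\mathbf x'))^2$. Now average over $\beta$ and apply Lemma E.1 to each $\nabla_jf$, which has degree at most $2L-1$. This gives the bound $O(\varrho_{2L-1})\sum_j\mathbb E\|\nabla_j\bar f(\mathbf x')\|^2$. The claim follows from (F1). ∎

### E.3 From Alignment to Test Error

*Proof of Theorem 3.4(b).*

**Step 1: the query gradient does not align with $\beta$.** Expand $\nabla_x\Phi$ in an orthonormal Hermite basis in the query. Let $A(\mathbf x)$ be the matrix whose columns are the coefficient vectors in $\mathbb R^d$. Its entries are polynomials of degree at most $2L$. Define
$$\iota^2=\frac{\mathbb E_x\langle\beta,\nabla_x\Phi\rangle^2}{\mathbb E_x\|\nabla_x\Phi\|^2}=\frac{\|A(\mathbf x)^\top\beta\|^2}{\|A(\mathbf x)\|_F^2},$$
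with $0/0=0$. We show that $\iota\to0$ in probability.

Let $W=(U_\beta A)(\mathbf x')$. If $\mathbb E[\|W\|_F^2\mid\mathcal G]=0$, then $A\equiv0$ and $\iota=0$. Otherwise, rescale $A$ so that this conditional expectation is $1$. Apply Lemma E.1 to the projections of the columns onto $V$, and Lemma E.2 to the entries:
$$\mathbb E[\|W^\top\beta\|^2\mid\mathcal G]=O(\varrho_{2L}),\qquad\mathbb E[\|A(\mathbf x)-W\|_F^2\mid\mathcal G]=O(\ell\varrho_{2L-1}).\tag{6}$$
We have $\Lambda=O_{\mathbb P}(N)$ and $\ell=O_{\mathbb P}(\log^{2L}r)$. Since $N=o(r^{1+1/L})$,
$$\varrho_{2L}=o_{\mathbb P}(1),\qquad\ell\varrho_{2L-1}=O_{\mathbb P}(r^{-1/L}\log^{2L}r)=o_{\mathbb P}(1).$$

It remains to keep $\|W\|_F$ away from zero. Write $\beta=\mathsf g/\|\mathsf g\|$, with $\mathsf g$ standard Gaussian in $V$. The polynomial $\|W\|_F^2$ is even in $\beta$ and has degree at most $4L$. Hence
$$Q=(\|\mathsf g\|^2/r)^{2L}\|W\|_F^2$$
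is a polynomial of degree at most $8L$ in $(\mathsf g,\mathbf x')$. The radius $\|\mathsf g\|$ is independent of $W$, so $\mathbb E[Q\mid\mathcal G]\ge1$ by Jensen's inequality. Also $\mathbb P(\|\mathsf g\|^2\le2r)\ge1/2$. By (F3),
$$\mathbb P(\|W\|_F^2\le t\mid\mathcal G)\le2\,\mathbb P(Q\le4^Lt\mid\mathcal G)=O(t^{1/(8L)}).$$
Together with (6), this proves that $\iota\to0$ in probability.

**Step 2: the statistic is nearly independent of the label.** Condition on $\beta$, the context and the seed, and regard $\Phi$ as a polynomial in the query. Write $x=x'+(s-\langle\beta,x'\rangle)\beta$, with $x'$ standard Gaussian and independent of $s$. The Gaussian Poincaré inequality along $\beta$ and (F1) give
$$\mathbb E(\Phi(x)-\Phi(x'))^2\le2\,\mathbb E\langle\beta,\nabla_x\Phi\rangle^2\le2D\iota^2\operatorname{Var}\Phi(x').$$

For fixed $s$, both $\Phi(x)$ and $\Phi(x')$ are polynomials of degree at most $D$ in $x'$. Apply (F4) and average over $s$ using Jensen's inequality. The pairs $(\Phi(x),s)$ and $(\Phi(x'),s)$ are then within total variation distance $O(\iota^{1/(D+1)})$. This also holds when $\Phi$ is constant in the query.

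Since $\iota\le1$, Step 1 shows that the expectation of this bound is $o(1)$.

**Step 3: the risk.** Let $f'$ be the prediction computed from $\Phi(x')$ in place of $\Phi(x)$. It is independent of $y$. By Step 2, the laws of $(f,y)$ and $(f',y)$ are $o(1)$ apart in total variation. Let $[\cdot]_t$ denote clipping to $[-t,t]$. For each fixed $t$,
$$\mathbb E|f-y|\ge\mathbb E\bigl|[f]_t-[y]_t\bigr|\ge\mathbb E\bigl|[f']_t-[y]_t\bigr|-o(1)\ge\mathcal R_0-\mathbb E\bigl|y-[y]_t\bigr|-o(1).$$
Let $r\to\infty$, and then $t\to\infty$. ∎
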